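\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,times}
\let\cite=\citet
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip\noindent}

\begin{document}

\title{Every hyperplane is optimal: $k$-medians and its recursive version on Cauchy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recursive $k$-medians algorithm of Cardot, C\'enac and Monnez only uses the direction from a center to an observation. Like the median, it therefore makes sense for data that have no expectation. We ask what it does on the Cauchy distribution in $\R^d$. The underlying criterion turns out to be exactly solvable for all $d$ and $k$. For $k=2$, every hyperplane, however far from the origin, defines an optimal partition. For $k\geq 3$ there are no optimal centers, and the optimal value is an explicit affine function of $k$. The same holds for $k$-means and the Student distribution with two degrees of freedom. With two centers, the recursion converges almost surely although the set of minimizers is unbounded, and the law of the limiting hyperplane has full support. With more centers, it diverges with positive probability. In contrast, for every $k\geq2$, exact minimization of the empirical risk puts all but $O_{\PP}(1)$ observations in a single cluster.
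\end{abstract}

\section{Introduction}

A classical reason for preferring the median to the mean is that it needs no moment, and the classical illustration is the Cauchy distribution. The geometric median has the same advantage (\cite{Kem87}), and so has its stochastic gradient estimator (\cite{CCZ13}). \cite{CCM12} turned this estimator into a clustering algorithm: each observation attracts the nearest of $k$ centers, by a step whose length only depends on the size of that cluster. A remote observation has no more effect than any other, so the algorithm can be run on Cauchy data. It is natural to ask whether it converges there, and to what.

The Cauchy distribution is also the borderline case for this question. A center placed at a large distance $R$ improves the $k$-medians criterion by an amount of order $R\,\PP(|Z|>R)$ when the data $Z$ have a power tail. This tends to zero for lighter tails than those of the Cauchy distribution, and to infinity for heavier ones.

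\medskip

Existing results do not give the answer. The theorem of \cite{CCM12} concerns bounded data and assumes that the steps of the different centers remain comparable. It yields a limit point when there are finitely many stationary points. The analysis of online $k$-means by \cite{DMS22} and the risk bounds of \cite{GBS22} also assume bounded data, although the latter authors use Cauchy contamination in their experiments. For a continuum of stationary points, \cite{DK21} prove that stochastic gradient algorithms with steps $n^{-\alpha}$ converge under a \L ojasiewicz inequality, for $\alpha>2/3$ and on the event that the iterates stay bounded.

The closest work is that of \cite{BJZ25}, on non recursive $k$-means with infinite variance. They show that optimal centers may or may not exist, and that empirical centers may fail to converge because an extreme observation occasionally forms a cluster by itself. Their explicit solutions are for Pareto distributions with $d=1$ and $k=2$, and for products of these with $k=2^d$, and they point out the difficulty of other values of $k$. There is also a one-dimensional precursor in the theory of order statistics. For the Student distribution with two degrees of freedom, every threshold is the midpoint of the two conditional means that it defines (\cite{Nev02}, \cite{ABN04}). In our terms, this is the stationarity of every split when $d=1$, $k=2$ and the loss is quadratic.

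\medskip

We first solve the population problem for every $d$ and every $k$. If the Cauchy distribution is cut by any hyperplane, the geometric medians of the two parts are mirror images of each other, and they form a global minimizer of the $2$-medians criterion. A split into proportions $0.999$ and $0.001$ is exactly as good as an even one. Each additional center lowers the optimal value by the same constant, and this value is not attained for $k\geq3$. We know of no earlier multivariate density whose optimal value has been computed for all $k$.

For $k=2$, the criterion thus has a flat valley that extends to infinity. We prove that the recursion nevertheless converges, for every $\alpha\in(1/2,1)$ and with no assumption on boundedness or on the cluster sizes. Its limit is random and can be anywhere in the valley. The exact empirical minimizer behaves quite differently: with high probability, all its centers but one are at a distance of order at least $n$.

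\medskip

Section 2 solves the population problem, Section 3 deals with the recursion and Section 4 with exact minimization. All the proofs are in the Appendix.

\section{The $k$-medians criterion for Cauchy data}

\subsection{Setting and notation}

Let $|\cdot|$ be the Euclidean norm of $\R^d$, $d\geq1$, and put $\psi(z)=(1+|z|^2)^{1/2}$. In this section the loss may be any power $q\geq1$ of the distance, and $Z$ has density
\[
f_q(z)=c_{d,q}\,\psi(z)^{-d-q}.
\]
The case $q=1$ is that of $k$-medians and of the standard Cauchy distribution. The case $q=2$ is that of $k$-means and, up to scale, of the Student distribution with two degrees of freedom. Other locations and scales follow by equivariance.

Since $\E|Z|^q=\infty$, we subtract the loss at the origin, as in \cite{Kem87} and \cite{BJZ25}. For $x=(x^1,\dots,x^k)\in\R^{dk}$,
\begin{equation}\label{def:g}
g(x)=\E\Big[\min_r|Z-x^r|^q-|Z|^q\Big].
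\end{equation}
This is finite because $\E\,\psi(Z)^{q-1}<\infty$. Let $I_r(z;x)$ be the indicator of the cell of $x^r$, that is, of the points $z$ whose nearest center is $x^r$. By dominated convergence, $g$ is continuous, and it is of class $C^1$ where the centers are distinct, with
\[
\nabla_rg(x)=q\,\E\big[I_r(Z;x)\,|x^r-Z|^{q-2}(x^r-Z)\big].
\]
A stationary point is a configuration of distinct centers at which $\nabla g=0$.

For $a\in\R^d$, define
\[
w_a(z)=\psi(z)^q-|z-a|^q,\qquad
H_a=\{w_a>0\}=\{z:\ 2\ps{a}{z}>|a|^2-1\},
\]
and, if $a\neq0$, $a^*=-a/|a|^2$. Then $H_0=\R^d$, every open half-space is $H_a$ for exactly one $a\neq0$, and the opposite half-space is $H_{a^*}$. Finally, since $|Z|^2/\psi(Z)^2$ has the beta distribution with parameters $d/2$ and $q/2$,
\[
\kappa:=\E\,w_0(Z)=\frac{\Gamma(\frac{d+q}2)}{\Gamma(\frac d2)\Gamma(\frac q2)}\int_0^1t^{d/2-1}\,\frac{1-t^{q/2}}{1-t}\,dt .
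\]
For $q=1$, this gives $\kappa=\frac2\pi\log2$ on the line and $\kappa=1-\log2$ in the plane. For $q=2$, $\kappa=1$ in every dimension.

\subsection{An exact solution}

\begin{thm}\label{thm:pop}
Let $d\geq1$, $q\geq1$, and let $Z$ have density $f_q$. Then
\begin{equation}\label{eq:key}
\E\,w_a(Z)^+=\kappa\qquad\mbox{for every } a\in\R^d,
\end{equation}
and $\inf g=-(k-1)\kappa$ for every $k\geq1$. Moreover:
\begin{itemize}
\item[a)] For $k=2$, the stationary points and the global minimizers of $g$ coincide. They are the pairs $(a,a^*)$, $a\neq0$, whose cells are $H_a$ and $H_{a^*}$. Every hyperplane is thus the boundary of an optimal partition.
\item[b)] For $k\geq3$, the infimum is not attained.
\end{itemize}
\end{thm}

Rotation invariance explains why the direction of the hyperplane is irrelevant. The content of a) is that its distance to the origin is irrelevant too. The stationary set has dimension $d$, as does the set of all hyperplanes.

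The lower bound uses the Lagrangian relaxation of the facility location problem (\cite{CFN77}; see \cite{DPM21} for its use in stochastic models). Each point $z$ offers a price $\psi(z)^q$, and a center at $a$ collects the surplus $w_a(z)^+$. What is particular here is identity (\ref{eq:key}): all locations collect the same total. It gives
\begin{equation}\label{def:G}
G(x):=g(x)+(k-1)\kappa=\E\Big[\sum_{r=1}^kw_{x^r}(Z)^+-\max_rw_{x^r}(Z)\Big]\geq0,
\end{equation}
so that the excess risk measures the gaps and the overlaps of $k$ half-spaces.

The same identity gives the asymptotic optimal value for all densities with the same tail. When a moment of order larger than $q$ exists, the rate is given by Zador's theorem, whose constant is unknown in most dimensions (see \cite{GL00}). At the critical tail the constant is explicit.

\begin{cor}\label{cor:tail}
Suppose that $Z$ has a density $f$ such that $f(z)/f_q(z)\to\beta\in(0,\infty)$ as $|z|\to\infty$. Then the criterion (\ref{def:g}) satisfies $k^{-1}\inf g\to-\beta\kappa$ as $k\to\infty$.
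\end{cor}

\section{Almost sure behavior of the recursive algorithm}

From now on $q=1$, and $Z_1,Z_2,\dots$ are independent standard Cauchy vectors. Write $I_n^r=I_r(Z_n;X_n)$ and $N_n^r=1+\sum_{j<n}I_j^r$. The algorithm of \cite{CCM12} is
\begin{equation}\label{def:algo}
X_{n+1}^r=X_n^r-\gamma_n^rI_n^r\,\frac{X_n^r-Z_n}{|X_n^r-Z_n|},\qquad
\gamma_n^r=\gamma(N_n^r),\qquad \gamma(j)=\frac{c_\gamma}{(1+c_\alpha j)^{\alpha}}.
\end{equation}
Their norm differs from ours by a factor $\sqrt d$, which only changes $c_\gamma$. The averaged estimator $\bar X_n^r$ is the mean of the $N_n^r$ successive positions of center $r$. We assume the following.
\begin{itemize}
\item[(A1)] $c_\gamma>0$, $c_\alpha>0$ and $1/2<\alpha<1$.
\item[(A2)] $X_1$ is independent of the data and its $k$ centers are distinct. If $d=1$, $X_1$ is absolutely continuous.
\end{itemize}

\subsection{Convergence with two centers}

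\begin{thm}\label{thm:two}
Let $k=2$ and assume (A1) and (A2). There is a random vector $\Theta$ in $\R^d\setminus\{0\}$ such that, almost surely,
\[
X_n\to(\Theta,\Theta^*),\qquad \bar X_n\to(\Theta,\Theta^*),\qquad
\frac{N_n^1}{n}\to\frac2\pi\arctan\frac1{|\Theta|}\in(0,1).
\]
Whatever the initialization, $\Theta$ belongs with positive probability to every non-empty open subset of $\R^d$.
\end{thm}

The algorithm therefore always finds a global minimizer, and both clusters keep a positive share of the data. That share says nothing about the distribution, since its law has support $[0,1]$.

\subsection{Divergence with three centers or more}

\begin{thm}\label{thm:three}
Let $k\geq3$ and assume (A1) and (A2). The following holds with positive probability, and with probability one if $d=1$. For every $K$,
\[
\#\{j\leq n:\ \mbox{at least three centers of $X_j$ have norm at most } K\}=o(n^\alpha).
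\]
In particular $(X_n)$ is unbounded. Furthermore, the proportion of observations allocated to a center that is not, at that time, one of the two nearest to the origin tends to zero.
\end{thm}

\subsection{Comments on the results}

Assumption (A1) includes the value $\alpha=3/4$ recommended by \cite{CCM12}, and the steps need not be small. Their hypothesis (H2d), that the ratios of the steps are bounded, is a conclusion of Theorem~\ref{thm:two}. Assumption (A2) keeps the centers distinct almost surely. Indeed, the direction of a step has no atom if $d\geq2$, and $X_n-X_1$ takes countably many values if $d=1$.

The difficulty in Theorem~\ref{thm:two} is that $g$ gives no control on the motion along the valley, and that a remote center is rarely updated and so keeps large steps. We add to each center a correction that cancels its drift to first order. Coordinates of this kind are classical near a manifold of equilibria (\cite{Kat91}). Ours is explicit and depends on the ratio of the steps, and its bounds are uniform up to the end of the valley.

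For $d\geq2$ we do not know whether the probability in Theorem~\ref{thm:three} is one. Stationary points then exist for every $k$: cut the space into $k$ equal wedges and take their geometric medians. One would have to show that the algorithm avoids all stationary points.

\section{A comparison with exact minimization}

The recursion was designed as a fast substitute for the minimization of the empirical risk. On Cauchy data the two procedures give different answers. Let $\hat x_n\in\R^{dk}$ be any measurable minimizer of $\sum_{i\leq n}\min_r|Z_i-x^r|$, and allocate each observation to a nearest center.

\begin{thm}\label{thm:erm}
Let $k\geq2$. Then
\[
\lim_{\eps\to0}\ \limsup_{n\to\infty}\ \PP\big(\mbox{at least two centers of $\hat x_n$ have norm less than }\eps n\big)=0,
\]
and the number of observations outside the largest cluster is bounded in probability.
\end{thm}

By (\ref{eq:key}), a center has the same expected surplus at every distance, so sampling fluctuations decide where it goes. They are largest at the scale of the extreme observations. The imbalance that \cite{BJZ25} found to occur infinitely often is here the typical outcome, for all $k$ and $d$. They restore balance by constraining the cluster sizes. For $k=2$, Theorem~\ref{thm:two} shows that the recursion produces two clusters of linear size without any constraint.

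\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:pop} and Corollary~\ref{cor:tail}}

\step{Step 1: the gradient for two centers}
For $a\neq b$, put $A=1+|a|^2$, $B=1+|b|^2$, $\ell=|b-a|$, $\nu=(b-a)/\ell$ and
\[
e_a=a+\frac A\ell\,\nu,\qquad e_b=b-\frac B\ell\,\nu .
\]
These two vectors have the same component orthogonal to $\nu$, and $\ps{e_a+e_b}{\nu}=0$. Hence $e_b=Je_a$, where $J=\mathrm{Id}-2\nu\nu^{T}$. Their common norm $\delta=\delta(a,b)$ satisfies
\begin{equation}\label{eq:delta}
\delta^2=\frac{AB}{\ell^2}-1=\frac{1+2\ps ab+|a|^2|b|^2}{\ell^2},
\qquad\mbox{so that}\quad \delta=\frac{|b|\,|a-b^*|}{\ell}\quad\mbox{if } b\neq0 .
\end{equation}
Thus $\delta=0$ if and only if $a\neq0$ and $b=a^*$. Let $p=(d+q)/2$ and let $du$ be the surface measure on the unit sphere $\Sph$ (the counting measure if $d=1$). We claim that
\begin{equation}\label{eq:grad}
\nabla_ag(a,b)=\frac{q\,c_{d,q}}2\int_{\Sph}u\int_0^{2\ps{u}{e_a}/A}\big(|u-va|^2+v^2\big)^{-p}\,dv\,du .
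\end{equation}
Write $z=a+u/v$ with $u\in\Sph$ and $v>0$. Then $\psi(z)^2=Q_u(v)/v^2$, where
\[
Q_u(v)=|u+va|^2+v^2=1+2\ps uav+Av^2,
\]
and $|z-a|^{q-1}f_q(z)\,dz=c_{d,q}Q_u(v)^{-p}\,dv\,du$. The point $z$ is in the cell of $a$ if and only if $v\geq t:=2\ps u\nu/\ell$. Therefore
\[
\nabla_ag=-\frac{q\,c_{d,q}}2\int_\Sph u\,[F(u)-F(-u)]\,du,\qquad F(u)=\int_{t^+}^\infty Q_u(v)^{-p}\,dv .
\]
Since $Q_{-u}(v)=Q_u(-v)$, we have, whatever the sign of $t$,
\[
F(u)-F(-u)=\int_t^\infty Q_u^{-p}-\int_{-\infty}^0Q_u^{-p}.
\]
The polynomial $Q_u$ is invariant under $v\mapsto t_0-v$, where $t_0=-2\ps ua/A$. The first integral thus equals $\int_{-\infty}^{t_0-t}Q_u^{-p}$, and $F(u)-F(-u)=-\int_0^{t-t_0}Q_u(-v)^{-p}dv$. As $t-t_0=2\ps u{e_a}/A$, this proves (\ref{eq:grad}).

The inner integral in (\ref{eq:grad}) has the sign of $\ps u{e_a}$, so $\ps{\nabla_ag}{e_a}>0$ unless $e_a=0$. Consequently,
\begin{equation}\label{eq:iff}
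\nabla_ag(a,b)=0\iff a\neq0\mbox{ and }b=a^*\iff\nabla_bg(a,b)=0 .
\end{equation}

\step{Step 2: proof of (\ref{eq:key})}
The function $a\mapsto\E\,w_a(Z)^+$ is continuous. At $a\neq0$ its gradient is $-q\,\E[\mathbf 1_{H_a}(Z)|a-Z|^{q-2}(a-Z)]$. We have $w_a>0>w_{a^*}$ on $H_a$ and the reverse on $H_{a^*}$, so $H_a$ is the cell of $a$ in the pair $(a,a^*)$, up to a null set. The gradient is therefore $-\nabla_ag(a,a^*)=0$, and the function is equal to its value $\kappa$ at the origin. Since $g(x)=\kappa-\E\max_rw_{x^r}(Z)$, (\ref{def:G}) follows.

\step{Step 3: minimization}
Outside a null set, the integrand in (\ref{def:G}) vanishes if and only if exactly one of the $w_{x^r}(z)$ is positive. Hence $G(x)=0$ if and only if the sets $H_{x^r}$ partition $\R^d$ up to a null set. For $k=2$ this means that $x^2=(x^1)^*$, which gives a) together with (\ref{eq:iff}). For $k\geq3$ it is impossible, because disjoint half-spaces have opposite normals.

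It remains to see that $\inf G=0$. Let $m=\max_rw_{x^r}$. Adding a center $y$ to $x$ changes the integrand by $w_y^+-(w_y-m)^+$. This is bounded in absolute value by the integrable function $|m|$, and it tends to zero pointwise as $|y|\to\infty$. Thus $G(x,y)\to G(x)$, and we conclude by induction from $G(0)=0$ for $k=1$.

\step{Step 4: proof of Corollary~\ref{cor:tail}}
Given $\eps>0$, choose $R$ such that $f\leq(\beta+\eps)f_q$ outside the ball of radius $R$. Since $|z|^q-\min_r|z-x^r|^q\leq\sum_rw_{x^r}(z)^+$, identity (\ref{eq:key}) gives $-g\leq R^q+(\beta+\eps)k\kappa$. Conversely, adding a center $y$ lowers $g$ by $\int(w_y-m)^+f$. For $f=f_q$ this tends to $\kappa$ as $|y|\to\infty$, by Step 3. The integrand eventually vanishes on any given ball, so the limit is $\beta\kappa$ in general. Each new center thus lowers $\inf g$ by at least $\beta\kappa$. \qed

\subsection*{Three lemmas on the recursion}

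Now $q=1$. We condition on $X_1$ and let $\CF_n=\sigma(Z_1,\dots,Z_{n-1})$. The letter $C$ denotes constants that may change from line to line. Inequality (\ref{eq:descent}) and its proof are those of \cite{CCM12} when $d\geq2$.

\begin{lem}\label{lem:ineq}
There is $L$ such that, for every $x$ with distinct centers and every $h\in\R^{dk}$,
\begin{equation}\label{eq:descent}
G(x+h)\leq G(x)+\ps{\nabla G(x)}h+L|h|^2 .
\end{equation}
Moreover $|\nabla G|^2\leq4LG$, and $\min_r|x^r|$ is bounded on every sublevel set of $G$. For $k=2$, there are $\lambda>0$ and, for each $K$, $c_K>0$ such that
\begin{align}
G(a,b)&\leq4L\delta^2,\label{eq:up}\\
|\nabla_aG(a,b)|&\geq c_K\min(\delta,1)&&\mbox{if }|a|\leq K,\label{eq:low}\\
\nabla_aG=\frac\lambda A\big(e_a+O(\delta^2)\big),\quad
\nabla_bG&=\frac\lambda B\big(e_b+O(\delta^2)\big)&&\mbox{if }\delta\leq1/2,\label{eq:lin}
\end{align}
where the constants in (\ref{eq:lin}) only depend on $d$.
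\end{lem}

\begin{proof}
Bound $g(x+h)$ from above by keeping the cells of $x$. For $y\neq0$ and $h'$ in $\R^d$, the remainder $|y+h'|-|y|-\ps{y/|y|}{h'}$ is at most $|h'|^2/(2|y|)$, and at most $2|h'|\mathbf 1_{\{|y|\leq|h'|\}}$ if $d=1$. The density is bounded, so that $\sup_a\E|Z-a|^{-1}<\infty$ if $d\geq2$, and (\ref{eq:descent}) follows in both cases. Taking $h=-\nabla G/(2L)$ and using $G\geq0$ gives $|\nabla G|^2\leq4LG$. By (\ref{def:G}),
\[
G(x)\geq\E\big(\min_r|Z-x^r|-\psi(Z)\big)^+\geq\PP(|Z|\leq1)\,\big(\min_r|x^r|-1-\sqrt2\big).
\]

For (\ref{eq:up}) we may assume $|a|\leq|b|$. Then $\ell\leq2|b|$, so $|a-b^*|\leq2\delta$ by (\ref{eq:delta}), and we apply (\ref{eq:descent}) at $(b^*,b)$. For (\ref{eq:low}), take the scalar product of (\ref{eq:grad}) with $e_a$ and keep only the values $|v|\leq2|\ps u{e_a}|/(A\max(\delta,1))\leq2$, for which the integrand is bounded below. This gives $\ps{\nabla_aG}{e_a}\geq c_K\delta^2/\max(\delta,1)$. Finally, in (\ref{eq:grad}) we always have $|v|\leq2\delta/A$, hence $|va|\leq\delta$. If $\delta\leq1/2$ the integrand is thus $1+O(\delta)$, which gives (\ref{eq:lin}) with $\lambda=c_{d,1}|\Sph|/d$.
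\end{proof}

\begin{lem}\label{lem:mart}
Let $U_n=G(X_n)+L\sum_r\sum_{j\geq N_n^r}\gamma(j)^2$. Then $G(X_n)$ converges almost surely and, for all $m\geq1$ and $t>0$,
\[
\E\Big[\sum_{n\geq m}\sum_r\gamma_n^r|\nabla_rG(X_n)|^2\,\Big|\,\CF_m\Big]\leq U_m,\qquad
\PP\Big(\sup_{n\geq m}G(X_n)\geq t\,\Big|\,\CF_m\Big)\leq\frac{U_m}t .
\]
In particular, $\sum_nn^{-\alpha}|\nabla G(X_n)|^2$ and $K_0:=\sup_n\min_r|X_n^r|$ are almost surely finite.
\end{lem}

\begin{proof}
At step $n$ the double sum in $U_n$ decreases by $|X_{n+1}-X_n|^2$, and $\E[X_{n+1}^r-X_n^r|\CF_n]=-\gamma_n^r\nabla_rG(X_n)$. By (\ref{eq:descent}),
\[
\E[U_{n+1}|\CF_n]\leq U_n-\sum_r\gamma_n^r|\nabla_rG(X_n)|^2 .
\]
So $(U_n)$ is a non-negative supermartingale, which gives the first assertions. The last ones follow from $\gamma_n^r\geq\gamma(n)$ and Lemma~\ref{lem:ineq}.
\end{proof}

\begin{lem}\label{lem:reach}
For all $x\in\R^{dk}$ and $\eta>0$, there are arbitrarily large $m$ such that, with positive probability, $|X_m-x|<\eta$ and $N_m^1=\dots=N_m^k$.
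\end{lem}

\begin{proof}
Require that the centers be updated in cyclic order, and that each step of center $r$ make an angle less than $\pi/3$ with $x^r-X_n^r$, when this vector is not zero. A center is interior to its cell and the density is positive, so any finite number of these requirements hold with positive probability. The distance $D_j$ from the $j$th position of center $r$ to $x^r$ then satisfies $D_{j+1}^2\leq D_j^2-\gamma(j)D_j+\gamma(j)^2$. Hence $D_{j+1}\leq\max(D_j-\gamma(j)/4,\,3\gamma(j))$. Since $\gamma(j)\to0$ and $\sum_j\gamma(j)=\infty$, $D_j$ is bounded by a deterministic sequence that tends to zero.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:two}}

\step{Step 1: $\delta_n:=\delta(X_n)$ tends to zero}
Apply (\ref{eq:low}) to the center nearest to the origin. By Lemma~\ref{lem:mart}, $\sum_nn^{-\alpha}\min(\delta_n,1)^2<\infty$, so $\liminf\delta_n=0$. By (\ref{eq:up}), the limit of $G(X_n)$ is zero. Then $\nabla G(X_n)\to0$ because $|\nabla G|^2\leq4LG$, and (\ref{eq:low}) gives $\delta_n\to0$ almost surely.

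\step{Step 2: a first bound on the ratio of the steps}
Let $R_n=1+\max_{j\leq n}\max_r|X_j^r|$, which is $O(n^{1-\alpha})$. The cell of $X_j^r$ is a half-space that contains $X_j^r$, and the one-dimensional projections of $Z$ are standard Cauchy variables. Hence
\begin{equation}\label{eq:cell}
\E[I_j^r|\CF_j]\geq\frac1{\pi(1+|X_j^r|)} .
\end{equation}
The sum of these conditional probabilities over $j<n$ is at least $(n-1)/(\pi R_n)$, which tends to infinity. By L\'evy's extension of the Borel--Cantelli lemma, $N_n^r$ is almost surely equivalent to this sum. For $n$ large and $r\neq s$, we get
\begin{equation}\label{eq:ratio}
N_n^r\geq\frac n{4R_n}\to\infty,\qquad\frac{\gamma_n^r}{\gamma_n^s}\leq\frac n{N_n^r}\leq4R_n .
\end{equation}

\step{Step 3: a corrected position}
Call one of the two centers $b_n$ and the other $a_n$, and let $\sigma_n=\gamma_n^b/\gamma_n^a$. For $a\neq b$ and $\sigma>0$, define
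\[
\tau=\frac\sigma B,\qquad\mu=\frac{\tau}{A^{-2}+\tau(1-A^{-1})},\qquad Y(a,b,\sigma)=b-\mu\,e_b,
\]
and put $Y_n=Y(a_n,b_n,\sigma_n)$. For an integer $K$, let $T_K$ be the set of times $n$ such that
\[
|a_n|\leq K,\qquad\delta_n\leq1/2,\qquad\sigma_n\leq K\psi(b_n),\qquad\max(\gamma_n^a,\gamma_n^b)\leq1/2 .
\]
The event $\{n\in T_K\}$ is in $\CF_n$, and it puts no upper bound on $|b_n|$. In this step, constants depend only on $K$, $d$ and the parameters in (A1). For $n\in T_K$ we have $\tau_n\leq K$, and $\mu\leq A^2\tau$ gives
\begin{equation}\label{eq:close}
|Y_n-b_n|\leq C\delta_n .
\end{equation}
Let $\vartheta=\min(2\alpha-1,1-\alpha)>0$. We prove that $\sum_{n\in T_K}(Y_{n+1}-Y_n)$ converges almost surely, and that
\begin{equation}\label{eq:series}
\E\Big[\sup_{j\geq m}\Big|\sum_{n\in T_K,\ m\leq n\leq j}(Y_{n+1}-Y_n)\Big|\ \Big|\ \CF_m\Big]\leq C\Big(U_m+\max_r(N_m^r)^{-\vartheta/2}\Big).
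\end{equation}
Put $\eps_n=\sum_rI_n^r(N_n^r)^{-1-\vartheta}$. On every trajectory, $|X_{n+1}-X_n|^2\leq C\eps_n$ and $\sum_{n\geq m}\eps_n\leq C\max_r(N_m^r)^{-\vartheta}$. Fix $n\in T_K$. We first move the centers, and then update $\sigma$.

\smallskip
\emph{Moving the centers.} By (\ref{eq:delta}), $\ell^2\geq4/5$ at $X_n$. On the segment $[X_n,X_{n+1}]$, with $\sigma=\sigma_n$, we thus have $|a|\leq K+1$, $\ell\geq1/3$ and $\tau\leq2\tau_n\leq2K$. In this region $e_b=J(a+A\nu/\ell)$ is bounded, together with its first two derivatives in $(a,b)$. The same is true of $\mu$, because it is a smooth function of $(A,\tau)$ on a compact set and the first two derivatives of $\tau$ in $b$ are $O(\tau)$. Therefore the first two derivatives of $Y$ are bounded, and
\[
Y(X_{n+1},\sigma_n)-Y_n=\partial_aY\,(a_{n+1}-a_n)+\partial_bY\,(b_{n+1}-b_n)+O(\eps_n).
\]
Differentiating $e_b=b+B(a-b)/\ell^2$ gives
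\[
\partial_ae_b=\frac B{\ell^2}\,J,\qquad
\partial_be_b=\Big(1-\frac B{\ell^2}\Big)\mathrm{Id}-\frac2\ell\,\nu e_b^{T},
\]
and $B/\ell^2=(1+\delta^2)/A$ by (\ref{eq:delta}). Since $|e_b|=\delta$, we obtain at time $n$
\[
\partial_aY=-\frac\mu A\,J+O(\delta),\qquad\partial_bY=\big(1-\mu(1-A^{-1})\big)\mathrm{Id}+O(\delta).
\]
By (\ref{eq:lin}), the conditional means of $a_{n+1}-a_n$ and $b_{n+1}-b_n$ are
\[
-\lambda\gamma_n^aA^{-1}\big(e_a+O(\delta^2)\big)\qquad\mbox{and}\qquad-\lambda\gamma_n^a\tau\big(e_b+O(\delta^2)\big).
\]
As $Je_a=e_b$, the conditional mean of the linear term is
\[
-\lambda\gamma_n^a\big[\tau-\mu A^{-2}-\mu\tau(1-A^{-1})\big]e_b+O(\gamma_n^a\delta_n^2),
\]
and the bracket is zero by the choice of $\mu$.

\smallskip
\emph{Updating $\sigma$.} We have $|\log(\sigma_{n+1}/\sigma_n)|\leq\sum_rI_n^r/N_n^r\leq1$ and $0\leq\sigma\partial_\sigma\mu\leq\mu\leq C\tau$. Also $\delta_{n+1}\leq\delta_n+C|X_{n+1}-X_n|$. Hence
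\[
|Y_{n+1}-Y(X_{n+1},\sigma_n)|\leq C\sum_rI_n^r\,\frac{\tau_n\delta_n}{N_n^r}+C\eps_n .
\]
Now
\[
\frac{\tau_n\delta_n}{N_n^r}\leq\tau_n^2\gamma_n^r\delta_n^2+\frac1{\gamma_n^r(N_n^r)^2},
\]
and the last term is at most $C(N_n^r)^{-1-\vartheta}$. Moreover $\tau_n^2\gamma_n^a\leq K^2\gamma_n^a$ and $\tau_n^2\gamma_n^b=\sigma_n^3B^{-2}\gamma_n^a\leq K^3\gamma_n^a$. The update of $\sigma$ thus contributes $O(\gamma_n^a\delta_n^2+\eps_n)$.

\smallskip
Using (\ref{eq:low}), we have shown that $Y_{n+1}-Y_n=\xi_n+\zeta_n$ for $n\in T_K$, where
\[
\E[\xi_n|\CF_n]=0,\qquad\E[|\xi_n|^2|\CF_n]\leq C\,\E[\eps_n|\CF_n],\qquad
|\zeta_n|\leq C\big(\gamma_n^a|\nabla_aG(X_n)|^2+\eps_n\big).
\]
The $\xi_n$ are the increments of a martingale bounded in $L^2$, and the $\zeta_n$ are absolutely summable by Lemma~\ref{lem:mart}. The series therefore converges, and Doob's inequality and Lemma~\ref{lem:mart} give (\ref{eq:series}).

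\step{Step 4: the centers are bounded}
Work on the almost sure event where the conclusions of Steps 1 to 3 hold for all $K$ and both labelings, and suppose that $R_n\to\infty$. For a large integer $j$, let $t_j$ be the first time at which a center has norm at least $j+1$. Along a subsequence it is always the same center, which we call $b$. Let $s_j-1$ be the last time before $t_j$ at which $|b_n|\leq j$. Then $s_j\to\infty$ and, since the steps tend to zero, $|b_{t_j}-b_{s_j}|\geq1-o(1)$.

For $j$ large and $s_j\leq n\leq t_j$, we have $|b_n|>j>K_0$, hence $|a_n|\leq K_0$. Also $R_n\leq j+3$, so that $\sigma_n\leq8\psi(b_n)$ by (\ref{eq:ratio}). All these times therefore belong to $T_K$, for a fixed $K\geq\max(K_0,8)$. By Step 3, $Y_{t_j}-Y_{s_j}\to0$. With (\ref{eq:close}) and Step 1 we get $b_{t_j}-b_{s_j}\to0$, a contradiction.

\step{Step 5: convergence}
Since $(R_n)$ is bounded, (\ref{eq:ratio}) shows that for some $K$ all large $n$ belong to $T_K$, for both labelings. So $Y_n$ converges, and so does $X_n$ by (\ref{eq:close}). By (\ref{eq:delta}), the limit satisfies $\ell\geq1$ and $\delta=0$, so it has the form $(\Theta,\Theta^*)$. As $N_n^r\to\infty$, the averages have the same limit. Finally, $N_n^1/n$ has the same limit as $\E[I_n^1|\CF_n]$, namely $\PP(Z\in H_a)$ evaluated at $a=\Theta$. This is the probability that a standard Cauchy variable exceeds $(|a|-|a|^{-1})/2$, which is $\frac2\pi\arctan(1/|a|)$.

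\step{Step 6: the support of the limit}
Fix $x=(a,a^*)$. Let $\eps\in(0,1)$ be so small that the centers are distinct and $\delta\leq1/2$ on the closed ball of center $x$ and radius $\eps$. On this ball, by (\ref{eq:cell}), both cells have probability at least $2\rho$, for some $\rho\in(0,1/4]$. Condition on $\CF_m$, on the event of Lemma~\ref{lem:reach}, with $\eta$ small and $m$ large. Then $N_m^r\geq m/2$ and $U_m\leq L\eta^2+Cm^{1-2\alpha}$. Let $S$ be the first $n\geq m$ such that $|X_n-x|>\eps$ or $\min_rN_n^r<\rho n$.

For $m\leq n\leq S$, we have $N_n^r\geq2\rho n+\sum_{m\leq j<n}(I_j^r-\E[I_j^r|\CF_j])$. By Azuma's inequality, the probability that $S$ is finite and $\min_rN_S^r<\rho S$ is at most $2\sum_{n\geq m}e^{-\rho^2n/2}$.

For $m\leq n<S$, the ratios of the steps are at most $1/\rho$. These times thus belong to $T_K$ for both labelings, with $K$ independent of $\eta$ and $m$. By Lemma~\ref{lem:ineq}, they also satisfy $\delta_n^2\leq CG(X_n)$. From (\ref{eq:close}), (\ref{eq:series}) and the maximal inequality of Lemma~\ref{lem:mart}, it follows that $\sup_{m\leq n<S}|X_n-x|\leq\eps/2$, with a conditional probability that tends to one as $\eta\to0$ and $m\to\infty$. For $m$ large, one more step cannot leave the ball. Hence $S=\infty$ with positive probability, and then $|\Theta-a|\leq\eps$. \qed

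\subsection*{Proof of Theorem~\ref{thm:three}}

Write $G_j$ for the function (\ref{def:G}) with $j$ centers.

\step{Step 1: there is no small critical value}
The function $G_j$ is the integral with respect to $z$ of a semialgebraic function of $(x,z)$, which is integrable for every $x$. Such an integral is a finite sum of products of globally subanalytic functions and of logarithms of positive globally subanalytic functions (\cite{CLR00}; \cite{CM11}, Theorem 1.3). It is therefore definable in the o-minimal structure $\R_{\rm an,exp}$ (\cite{DM94}). By $C^1$ cell decomposition (\cite{vdD98}, Chapter 7), the stationary set of $G_j$ is a finite union of connected $C^1$ manifolds, and $G_j$ is constant on each of them. So $G_j$ has finitely many critical values, and they are positive for $j\geq3$ by Theorem~\ref{thm:pop}. Fix $\eps\in(0,\kappa)$ smaller than all the critical values of $G_3,\dots,G_k$.

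\step{Step 2: a lower bound on the gradient}
Fix $K$. We claim that $|\nabla G|$ is bounded away from zero on the set of configurations of distinct centers such that $G\leq\eps$ and at least three centers have norm at most $K$. Otherwise there is a sequence in this set along which $\nabla G\to0$, some $j\geq3$ centers converge to a configuration $y$, and the others tend to infinity. Fatou's lemma in (\ref{def:G}) gives $G_j(y)\leq\eps$. If two centers of $y$ were equal to $a$, the integrand of $G_j(y)$ would be at least $w_a^+$, and $G_j(y)\geq\kappa$. They are therefore distinct. The indicators of their cells converge almost everywhere, so $\nabla G_j(y)=0$. This contradicts Step 1.

If $d=1$, the claim holds without the condition $G\leq\eps$. The derivative with respect to a center is then the mass of its cell on its left minus the mass on its right. If several centers had the same finite limit, this derivative would not tend to zero for the rightmost of them. So $y^1<\dots<y^j$ would be stationary. The cell of $y^1$ is the same as in the pair $(y^1,y^2)$, so $y^2=(y^1)^*$ by (\ref{eq:iff}), and $y^2$ is the median of the half-line $H_{y^2}$. But the cell of $y^2$ is this half-line with a right tail removed, so $y^2$ is not its median, a contradiction.

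\step{Step 3: conclusion}
Since $\inf G=0$, Lemma~\ref{lem:reach} gives $m$ such that $U_m<\eps/2$ with positive probability. By Lemma~\ref{lem:mart}, the event $\{\sup_{n\geq m}G(X_n)\leq\eps\}$ then has positive probability. On this event, or almost surely if $d=1$, Step 2 and Lemma~\ref{lem:mart} show that the sum of $n^{-\alpha}$ over the times at which three centers have norm at most $K$ is finite. Kronecker's lemma gives the bound $o(n^\alpha)$.

At any other time, an observation allocated to a center other than the two nearest to the origin satisfies $|Z_n|\geq(K-K_0)/2$. The last assertion follows from the law of large numbers, letting $K\to\infty$. \qed

\subsection*{Proof of Theorem~\ref{thm:erm}}

The configuration $\hat x_n$ maximizes $W_n(x)=n^{-1}\sum_{i\leq n}\max_rw_{x^r}(Z_i)$.

\step{Step 1: centers at distance at most $\eps n$}
Let
\[
\Delta_n(\eps)=\sup_{|a|\leq\eps n}\Big|\frac1n\sum_{i\leq n}w_a(Z_i)^+-\kappa\Big| .
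\]
The functions $w_a^+$ form a semialgebraic family, hence a VC-subgraph class, and they are continuous in $a$. For such a class with envelope $\Phi$, the expected uniform deviation of the empirical means is at most $C(\E\Phi^2/n)^{1/2}$, where $C$ only depends on the VC index (\cite{VW96}, Theorems 2.6.7 and 2.14.1). The triangle inequality in $\R^{d+1}$ gives $w_a\leq\psi(a)$. We can thus take $\Phi=\min(\psi,1+\eps n)$, for which $\E\Phi^2\leq C(1+\eps n)$. With (\ref{eq:key}), this yields
\begin{equation}\label{eq:unif}
\limsup_n\E\,\Delta_n(\eps)\leq C\sqrt\eps .
\end{equation}

\step{Step 2: the Poisson limit}
Let $\Pi_n$ be the point process $\{Z_i/n:\ i\leq n\}$. Outside any ball around the origin, it converges in law to the Poisson process $\Pi$ of intensity $\Lambda(dz)=c_{d,1}|z|^{-d-1}dz$, which has finitely many points there (\cite{Res87}, Proposition 3.21). Write $\Pi\phi$ for the sum of $\phi$ over the points of $\Pi$, and let
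\[
h_y(z)=(|z|-|z-y|)^+ .
\]
This function is $2$-Lipschitz, is at most $|y|$, and vanishes for $|z|\leq|y|/2$. Since $0\leq\psi(z)-|z|\leq1$ and $H_a\subset\{|z|\geq|a|/3\}$ for $|a|\geq2$, we have, for $|y|\geq\eps$ and $n\geq2/\eps$,
\begin{equation}\label{eq:wh}
0\leq n^{-1}w_{ny}(nz)^+-h_y(z)\leq n^{-1}\mathbf 1_{\{|z|\geq\eps/3\}} .
\end{equation}
Apply (\ref{eq:unif}) and (\ref{eq:wh}) to finitely many values of $y$, let $n\to\infty$, and use the continuity of $\Pi h_y$ in $y\neq0$. We get $\E\sup_{0<|y|\leq\eps}|\Pi h_y-\kappa|\leq C\sqrt\eps$. The supremum is monotone in $\eps$, so
\begin{equation}\label{eq:lln}
\Pi h_y\to\kappa\qquad\mbox{almost surely as }y\to0,\ y\neq0 .
\end{equation}

Fix a unit vector $u$. By scaling, $\Pi h_{tu}$ has the law of $t\,\Pi'h_u$, where $\Pi'$ is a Poisson process of intensity $\Lambda/t$. Its mean does not depend on $t$, so it is $\kappa$, and $(\Pi h_{tu}-\kappa)/\sqrt t$ has a non-degenerate Gaussian limit as $t\to0$. Hence the event
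\begin{equation}\label{eq:fluct}
\limsup_{t\to0}\frac{\Pi h_{tu}-\kappa}{\sqrt t}\geq1
\end{equation}
has positive probability. It does not depend on the points outside any given ball, since they contribute $O(t)$. By Kolmogorov's zero-one law, it is almost sure.

\step{Step 3: each remote center gains strictly more than $\kappa$}
Let $M_0=0$ and $M_j=\sup\Pi(\max_{r\leq j}h_{y^r})$, the supremum being over $y^1,\dots,y^j\in\R^d$. Since $\Pi h_y=0$ for large $|y|$, the $y^r$ may be restricted to a random compact set, and $M_j$ is finite by (\ref{eq:lln}). We prove by induction that, almost surely, $M_j$ is attained and
\begin{equation}\label{eq:strict}
M_{j+1}>M_j+\kappa .
\end{equation}
Suppose that $M_j=\Pi\phi$ with $\phi=\max_{r\leq j}h_{y^r}$, where $\phi=0$ if $j=0$. The function $\phi$ is non-zero at finitely many points of $\Pi$, so $\Pi\max(\phi,h_{tu})\geq M_j+\Pi h_{tu}-O(t)$. Then (\ref{eq:fluct}) gives (\ref{eq:strict}). Next, take a convergent maximizing sequence for $M_{j+1}$. If $i\geq1$ of its centers tended to zero, (\ref{eq:lln}) would give $M_{j+1}\leq i\kappa+M_{j+1-i}$, contrary to the inequalities already proved. So $M_{j+1}$ is attained, by continuity.

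\step{Step 4: position of the empirical centers}
Define $M_j^\eps$ as $M_j$, with the constraint $|y^r|\geq\eps$, and let
\[
D^\eps=\min_{2\leq i\leq k}\big[M^\eps_{k-1}-M^\eps_{k-i}-(i-1)\kappa\big].
\]
Let $M^\eps_{j,n}$ and $D_n^\eps$ be the same quantities for $\Pi_n$. The functions involved are $2$-Lipschitz and vanish for $|z|\leq\eps/2$, so $D_n^\eps$ converges in law to $D^\eps$. As $\eps\to0$, $M_j^\eps\to M_j$, and by (\ref{eq:strict}) $D^\eps$ tends almost surely to a positive limit.

The configurations $(0,ny^1,\dots,ny^{k-1})$ show that
\[
W_n(\hat x_n)\geq\kappa-\Delta_n(\eps)+M^\eps_{k-1,n}.
\]
If exactly $i$ centers of $\hat x_n$ have norm less than $\eps n$, then (\ref{eq:wh}) gives
\[
W_n(\hat x_n)\leq i\big(\kappa+\Delta_n(\eps)\big)+M^\eps_{k-i,n}+o_\PP(1).
\]
So $i\geq2$ implies $D_n^\eps\leq(k+1)\Delta_n(\eps)+o_\PP(1)$. By (\ref{eq:unif}), for every $t>0$,
\[
\limsup_n\PP(i\geq2)\leq\PP(D^\eps\leq2t)+C\sqrt\eps/t .
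\]
Letting $\eps\to0$ and then $t\to0$ proves the first assertion.

\step Step 5: sizes of the clusters}
Choose $K$ such that $\PP(|Z|>K)<1/(4k)$. The largest cluster has at least $n/k$ elements. With probability tending to one, at least three quarters of them have norm at most $K$. For $|a|>3K$, the mean of $|Z_i-a|-|Z_i|$ over this cluster is then at least $\frac34(|a|-2K)-\frac14|a|>0$. The center of the cluster is a geometric median of its elements, so its norm is at most $3K$. If the other centers have norm at least $\eps n$, every observation allocated to them satisfies $|Z_i|\geq(\eps n-3K)/2$. The expected number of such observations is at most $C/\eps$ for $n$ large, and Step 4 concludes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Akhundov et~al.(2004)]{ABN04}
Akhundov, I.S., Balakrishnan, N. and Nevzorov, V.B. (2004). New characterizations by properties of midrange and related statistics. \emph{Comm. Statist. Theory Methods}, 33, 3133--3143.

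\bibitem[Blanchard et~al.(2025)]{BJZ25}
Blanchard, M., Jaffe, A.Q. and Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

\bibitem[Cardot et~al.(2012)]{CCM12}
Cardot, H., C\'enac, P. and Monnez, J.-M. (2012). A fast and recursive algorithm for clustering large datasets with $k$-medians. \emph{Comput. Statist. Data Anal.}, 56, 1434--1449. arXiv:1101.4179.

\bibitem[Cardot et~al.(2013)]{CCZ13}
Cardot, H., C\'enac, P. and Zitt, P.-A. (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. \emph{Bernoulli}, 19, 18--43.

\bibitem[Cluckers and Miller(2011)]{CM11}
Cluckers, R. and Miller, D.J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.}, 156, 311--348.

\bibitem[Comte et~al.(2000)]{CLR00}
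Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, 44, 884--888.

\bibitem[Cornu\'ejols et~al.(1977)]{CFN77}
Cornu\'ejols, G., Fisher, M.L. and Nemhauser, G.L. (1977). Location of bank accounts to optimize float. \emph{Management Sci.}, 23, 789--810.

\bibitem[Dasgupta et~al.(2022)]{DMS22}
Dasgupta, S., Mahajan, G. and So, G. (2022). Convergence of online $k$-means. arXiv:2202.10640.

\bibitem[Del~Pia and Ma(2021)]{DPM21}
Del Pia, A. and Ma, M. (2021). K-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547.

\bibitem[Dereich and Kassing(2021)]{DK21}
Dereich, S. and Kassing, S. (2021). Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. arXiv:2102.09385.

\bibitem[van~den Dries(1998)]{vdD98}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

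\bibitem[van~den Dries and Miller(1994)]{DM94}
van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85, 19--56.

\bibitem[Godichon-Baggioni and Surendran(2022)]{GBS22}
Godichon-Baggioni, A. and Surendran, S. (2022). A penalized criterion for selecting the number of clusters for K-medians. arXiv:2209.03597.

\bibitem[Graf and Luschgy(2000)]{GL00}
Graf, S. and Luschgy, H. (2000). \emph{Foundations of Quantization for Probability Distributions}. Springer.

\bibitem[Katzenberger(1991)]{Kat91}
Katzenberger, G.S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19, 1587--1628.

\bibitem[Kemperman(1987)]{Kem87}
Kemperman, J.H.B. (1987). The median of a finite measure on a Banach space. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, North-Holland, 217--230.

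\bibitem[Nevzorov(2002)]{Nev02}
Nevzorov, V.B. (2002). One property of Student's distribution on two degrees of freedom. \emph{Zap. Nauchn. Sem. POMI}, 294, 148--157.

\bibitem[Resnick(1987)]{Res87}
Resnick, S.I. (1987). \emph{Extreme Values, Regular Variation and Point Processes}. Springer.

\bibitem[van~der Vaart and Wellner(1996)]{VW96}
van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
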